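# Acceleration by step sizes alone for nonlinear approximants and infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function is minimized by repeatedly minimizing a convex approximant plus a proximal term. We assume that a minimizer exists, and that each approximant lies below the function with an error that is at most quadratic, with a known constant. We construct step sizes, depending only on this constant and on the number $N$ of steps, for which the final error is $O(N^{-\nu}(\log N)^{3\nu})$, where $\nu=\log_2(1+\sqrt2)=1.27\ldots$. No momentum is used. Thus the "silver" exponent, known for gradient, proximal gradient and relaxed proximal point steps, holds for all such approximants, and in particular for the prox-linear method in smooth convex minimax problems. For semi-infinite convex programs with such approximants, a bounded admissible domain and an interior Slater point, we obtain the same rate with all iterates admissible.

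## 1. Problem statement and reduction of the constraints

We study the program

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f_t(x)\le 0\ \ \forall t\in T\},$$

with admissible domain $S$ and optimal value $\hat F$. As in [1], a method that has reached $x\in S$ replaces each $f_t$ by a convex, possibly nonlinear, approximant $\varphi_t(x,\cdot)$. Our hypotheses for (P) are:

**(A1)** $C\subset\mathbb R^n$ is closed and convex, and $T$ is a compact metric space. $f_t(x)$ is continuous on $T\times C$ and convex in $x$. $F(x)=\langle c,x\rangle$ with $|c|=1$. $S$ contains the ball $|x|\le R_0$, where $R_0>0$, and lies in the ball $|x|\le R_1$. Finally $f_t(0)\le-\sigma<0$ for all $t$.

**(A2)** For $x\in S$ and $t\in T$ the function $\varphi_t(x,\cdot)$ is convex and continuous on $C$. For some $M>0$,
$$0\le f_t(\xi)-\varphi_t(x,\xi)\le M|\xi-x|^2\qquad\forall \xi\in C .$$

A nonlinear convex objective with approximants of this kind can be moved into the constraints by means of an extra variable, bounded above.

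The inequalities in (A2) are those of lemma 3 (with $\mu=0$) and lemma 4a) of [1]. Under them, theorem 3 of [1] gives the rate $O(1/N)$ for a method of feasible directions, extending work of Pironneau and Polak [2]. That method has no memory: each iterate is computed from the approximants at the preceding one. We show that methods without memory are not limited to this rate.

The main work concerns the problem

$$\text{(Q)}\qquad \min\{\psi(x)\mid x\in D\},$$

with optimal value $\hat\psi$, under the following assumption.

**(A3)** $D\subset\mathbb R^n$ is nonempty, closed and convex. The functions $\psi$ and $\Psi(x,\cdot)$, $x\in D$, are finite, convex and lower semicontinuous on $D$. For some $L>0$,
$$0\le\psi(\xi)-\Psi(x,\xi)\le L|\xi-x|^2\qquad\forall x,\xi\in D .$$

No differentiability is required, and no relation between the approximants at different points.

**Example:** Let $\psi=\max_{t\in T}f_t$, where the $f_t$ are convex and their gradients are $2L$-Lipschitz on $D$. Then
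$$\Psi(x,\xi)=\sup_{t\in T}\,\{f_t(x)+\langle\nabla f_t(x),\xi-x\rangle\}$$
satisfies (A3).

To pass from (P) to (Q) we use Renegar's radial reformulation [3]. Let $j$ be the Minkowski functional of $S$. For $x\in S$ let $j_x$ be that of
$$S(x)=\{\xi\in C\mid\varphi_t(x,\xi)\le0\ \ \forall t\in T\}\supset S .$$
For $w\neq0$ put $\pi(w)=w/j(w)$. This is the last point of $S$ on the ray through $w$.

**Lemma 1:** *Assume (A1) and (A2). Then (A3) holds for*
$$D=\{w\mid\langle c,w\rangle=-1\},\qquad \psi=j,\qquad\Psi(w,\cdot)=j_{\pi(w)},\qquad L=\frac{4MR_1^3}{\sigma R_0^2}.$$
*Problem (Q) has a solution $\hat w$ with $|\hat w+c|\le R_1/R_0$, and*
$$F(\pi(w))-\hat F\le R_1^2\,(\psi(w)-\hat\psi)\qquad\forall w\in D .$$

*Proof:* The functions $j$ and $j_x$ are sublinear and $1/R_0$-Lipschitz. Moreover $j_x\le j$, and $j\ge1/R_1$ on $D$.

— Let $w,\xi\in D$, $x=\pi(w)$ and $z=\pi(\xi)$. Suppose that $z/\theta\in S(x)$ for some $0<\theta<1$. The segment $(z,z/\theta]$ lies in $C\setminus S$, so $f_t(z)=0$ for some $t$. For this $t$,
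$$-M|z-x|^2\le\varphi_t(x,z)\le\theta\varphi_t(x,z/\theta)+(1-\theta)\varphi_t(x,0)\le-(1-\theta)\sigma .$$
Hence $j_x(z)\ge1-M|z-x|^2/\sigma$. This is also true if there is no such $\theta$.

From $j(\xi)(z-x)=\xi-w+(j(w)-j(\xi))x$ we get $j(\xi)|z-x|\le2(R_1/R_0)|\xi-w|$. Therefore
$$j(\xi)-j_x(\xi)\le j(\xi)\,M|z-x|^2/\sigma\le L|\xi-w|^2 .$$

— On $D$ we have $F(\pi(w))=-1/j(w)$, so $j\ge1/|\hat F|$ there. Equality holds at $\hat w=\hat x/|\hat F|$, where $\hat x$ solves (P). Since $-c$ is the point of $D$ nearest to $0$, we have $|\hat w+c|\le|\hat w|\le R_1/R_0$. Finally
$$F(\pi(w))-\hat F=1/\hat\psi-1/\psi(w)\le R_1^2(\psi(w)-\hat\psi).$$
q.e.d.

## 2. Iterative scheme and short steps

A *schedule* is a finite sequence of positive numbers $h_1,\dots,h_N$. Given $x_0\in D$, define

$$x_k=\arg\min_{\xi\in D}\Big\{\Psi(x_{k-1},\xi)+\frac{L}{2h_k}|\xi-x_{k-1}|^2\Big\}.\tag{1}$$

In the example above this is the prox-linear method. For a single smooth function it is the projected gradient method.

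Dividing $\psi$ and $\Psi$ by $L$ does not change the iterates, so we take $L=1$ in lemmas 2–4. Put
$$g_k=(x_{k-1}-x_k)/h_k,\qquad m_k=\Psi(x_{k-1},x_k).$$
The optimality condition for (1), together with $\Psi\le\psi$, gives

$$\psi(z)\ge m_k+\langle g_k,z-x_k\rangle\qquad\forall z\in D.\tag{2}$$

With a run of (1) we associate
$$s=\sum h_k,\qquad W=\sum\big(h_km_k+\tfrac12|x_k-x_{k-1}|^2\big).$$
Both quantities are additive when runs are concatenated. Multiplying (2) by $h_k$ and summing, we obtain

$$W\le s\psi(z)+\tfrac12|z-x_0|^2-\tfrac12|z-x_N|^2\qquad\forall z\in D.\tag{3}$$

Our aim is to have $W\ge s\psi(x_N)$ with $s$ much larger than $N$. For an induction we need a stronger inequality, involving the slope of $\psi$ at $x_N$.

Fix an integer $\lambda\ge24$ and put
$$r=2^{-\lambda},\qquad\delta=\frac1{600\lambda},\qquad K=600\lambda^2+1 .$$
For $x\in D$ let $G(x)$ be the least number $G\ge0$ such that

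$$\psi(z)\ge\psi(x)-G|z-x|-r^2G^2\qquad\forall z\in D.\tag{4}$$

It is finite because $\psi$ has an affine minorant. We say that a schedule with sum $s$ has *defect* $\eta\in[0,1]$ if

$$W\ge s\psi(x_N)+\tfrac12(1-\eta)s^2G(x_N)^2\tag{5}$$

for all data satisfying (A3) with $L=1$ and all $x_0\in D$. It then has every larger defect as well.

Suppose such a schedule leads from $x$ to $x'$. Write $v=(x-x')/s$ and $\Gamma=(1-\eta)G(x')^2$. Then (3) and (5) give

$$\psi(z)\ge\psi(x')+\langle v,z-x\rangle+\tfrac s2(\Gamma+|v|^2)\quad\forall z\in D,\qquad\text{and}\qquad|v|^2\ge\Gamma.\tag{6}$$

The second inequality is the first one at $z=x'$.

The single step $h_1=r$ has defect $2r$. Indeed $m_1\ge\psi(x_1)-r^2|g_1|^2$. Thus $G(x_1)\le|g_1|$ by (2), and $W\ge r\psi(x_1)+\frac12(1-2r)r^2|g_1|^2$.

We must now raise the sum from $r$ to a constant, using polynomially many steps in $\lambda$ and keeping the defect of order $r$. The *ramp with sum $s$* is the schedule of $K$ steps whose partial sums are
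$$s_0=0,\qquad s_k=s(1+\delta)^{k-K}\quad(1\le k\le K).$$
Thus $h_1=s_1$, and $h_{k+1}=\delta s_k$ for $k\ge1$. Since $(1+\delta)^{1/\delta}\ge2$ and $\lambda\ge24$, we have for $s\le1/64$
$$s_1\le rs\le\delta^2/4,\qquad 6\delta\sqrt K\le1/4 .$$

**Lemma 2:** *Let a ramp with sum $s\le1/64$ lead from $x_0$ to $x$. Then there exist $y\in D$ and an affine function $l$ with gradient $p$, such that $l\le\psi$ on $D$ and*
$$W\ge s\,l(x)+\tfrac12(1-r^2)s^2|p|^2+4|x-y|^2+2s\big(\psi(y)-l(y)\big).\tag{7}$$

The proof compares (1) with exact proximal steps. It charges the errors of the approximants to the *loss* of speed along the exact sequence, rather than to the speed itself. Estimating a discretization error by dissipation is an idea used for the implicit Euler scheme in [4].

*Proof:* Put $h_{K+1}=\delta s$ and $y_0=x_0$. For $1\le k\le K+1$ let $y_k$ minimize $\psi(\xi)+|\xi-y_{k-1}|^2/(2h_k)$ over $D$, and define
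$$p_k=\frac{y_{k-1}-y_k}{h_k},\qquad l_k(z)=\psi(y_k)+\langle p_k,z-y_k\rangle,\qquad b_k=\psi-l_k .$$
Then $b_k\ge0$ on $D$. For $1\le k\le K$ put
$$q_k=p_k-p_{k+1},\qquad \omega_k=|p_k|^2-|p_{k+1}|^2.$$
We have
$$b_k(y_{k+1})+b_{k+1}(y_k)=h_{k+1}\langle q_k,p_{k+1}\rangle=\tfrac12h_{k+1}(\omega_k-|q_k|^2),$$
and consequently

$$|q_k|^2\le\omega_k,\qquad b_k(y_{k+1})\le\tfrac12h_{k+1}\omega_k,\qquad b_{k+1}(y_k)\le\tfrac12h_{k+1}\omega_k.\tag{8}$$

All errors will be compared with
$$\Omega=s_1^2|p_{K+1}|^2+\sum_{k=1}^Ks_k^2\omega_k .$$
Note that $s_1^2|p_k|^2\le\Omega$ for every $k$. Define further
$$d_k=x_k-y_k,\qquad u_k=d_k-d_{k-1}=h_k(p_k-g_k),$$
$$e_k=\max\{0,\,l_k(x_k)-m_k\},\qquad X=\sum_{k=1}^Kh_ke_k .$$
Inserting $m_k\ge l_k(x_k)-e_k$ in (2) yields

$$\langle u_k,x_k-z\rangle\le h_k\big(e_k+b_k(z)\big)\qquad\forall z\in D.\tag{9}$$

For $z=y_k$ this reads $\langle u_k,d_k\rangle\le h_ke_k$. Since $d_0=0$ and $2\langle u_k,d_k\rangle=|d_k|^2-|d_{k-1}|^2+|u_k|^2$, it follows that

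$$|d_k|^2+\sum_{i\le k}|u_i|^2=2\sum_{i\le k}\langle u_i,d_i\rangle\le2X.\tag{10}$$

— We show first that

$$X\le18\delta^2\Omega,\qquad\text{hence}\qquad|d_k|\le6\delta\sqrt\Omega.\tag{11}$$

For $k=1,2$ we have $h_k\le s_1\le\delta^2/4$. By (A3) and (10),
$$e_k\le|x_k-x_{k-1}|^2=|u_k-h_kp_k|^2\le4X+2\Omega .$$
Thus $h_1e_1+h_2e_2\le4s_2X+\delta^2\Omega$.

Let $k\ge3$. Instead of applying (A3) at $x_k$, we apply it where the segment from $y_{k-2}$ to $x_k$ passes close to $x_{k-1}$. Put
$$\theta=\frac1{2+\delta},\qquad \xi=\theta x_k+(1-\theta)y_{k-2}.$$
Then $\theta h_k=(1-\theta)h_{k-1}$, so that
$$\xi-x_{k-1}=\theta d_k-d_{k-1}+\theta h_kq_{k-1},\qquad|\xi-x_{k-1}|^2\le9X+\tfrac12h_k^2\omega_{k-1}.$$
By (A3), including the convexity of the approximant,
$$l_k(\xi)-|\xi-x_{k-1}|^2\le\Psi(x_{k-1},\xi)\le\theta m_k+(1-\theta)\psi(y_{k-2}).$$
As $\theta\ge1/3$, this gives $e_k\le2b_k(y_{k-2})+3|\xi-x_{k-1}|^2$.

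By (8) we have $\langle q_{k-1},p_{k-1}\rangle=\frac12(\omega_{k-1}+|q_{k-1}|^2)\le\omega_{k-1}$, and so
$$b_k(y_{k-2})=b_{k-1}(y_{k-2})+b_k(y_{k-1})+h_{k-1}\langle q_{k-1},p_{k-1}\rangle\le\tfrac12h_k(\omega_{k-2}+3\omega_{k-1}).$$
Using $h_k\le 1/64$ and $h_k=\delta s_{k-1}\le2\delta s_{k-2}$, we arrive at
$$h_ke_k\le h_k^2(\omega_{k-2}+4\omega_{k-1})+27h_kX\le4\delta^2\big(s_{k-2}^2\omega_{k-2}+s_{k-1}^2\omega_{k-1}\big)+27h_kX .$$
Summation over all $k$ gives $X\le9\delta^2\Omega+27sX$. Since $27s\le1/2$, this proves (11).

— Next we show that the $x_k$ hardly lag behind the $y_k$:

$$\sum_{k=1}^Ks_k\langle u_k,p_{k+1}\rangle\le25\delta\Omega.\tag{12}$$

The first term is at most $|d_1|\,s_1|p_2|\le6\delta\Omega$. For $k\ge2$ take $z=y_{k+1}$ in (9). We have $x_k-y_{k+1}=d_k+\delta s_kp_{k+1}$ and $h_k\le\delta s_k$. With (8) this gives
$$s_k\langle u_k,p_{k+1}\rangle\le\frac{h_ke_k-\langle u_k,d_k\rangle}{\delta}+\frac\delta2s_k^2\omega_k .$$
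The numerators are nonnegative for all $k\ge1$, and by (10) their sum is at most $X$. So the terms with $k\ge2$ add up to at most $18\delta\Omega+\delta\Omega/2$. This proves (12).

— Finally we estimate $W$. Put $U_k=l_{k+1}(x_k)$ for $0\le k\le K$. For $1\le k\le K$,
$$U_{k-1}=l_k(x_k)+h_k|p_k|^2-\langle p_k,u_k\rangle,\qquad U_k\le l_k(x_k)-\langle q_k,d_k\rangle ,$$
the latter because $l_{k+1}(y_k)\le\psi(y_k)$. The $k$-th term of $W$ is at least
$$h_kl_k(x_k)-h_ke_k+\tfrac12h_k^2|p_k|^2-h_k\langle p_k,u_k\rangle .$$
By the two preceding relations it is therefore at least
$$s_kU_k-s_{k-1}U_{k-1}+\tfrac12(s_k^2-s_{k-1}^2)|p_k|^2-h_ke_k+s_k\langle q_k,d_{k-1}\rangle-s_k\langle u_k,p_{k+1}\rangle .$$

Choose $l=l_{K+1}$, $p=p_{K+1}$ and $y=y_K$. Summation by parts gives
$$\sum_{k=1}^K(s_k^2-s_{k-1}^2)|p_k|^2=(s^2-s_1^2)|p|^2+\Omega .$$
By (8), (11) and the Cauchy–Schwarz inequality,
$$\sum_{k=1}^K s_k|q_k|\,|d_{k-1}|\le6\delta\sqrt K\,\Omega\le\Omega/4 .$$
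Together with (11), (12) and $s_1\le rs$, this yields
$$W\ge s\,l(x)+\tfrac12(1-r^2)s^2|p|^2+\big(\tfrac14-25\delta-18\delta^2\big)\Omega .$$
By (11) and (8), the last two terms of (7) are together at most $(144\delta^2+\delta)\Omega$. Since $\delta\le1/14400$, (7) follows. q.e.d.

**Lemma 3:** *Let a schedule have sum $s\le1/64$ and defect $\eta\le1/2$. Placing the ramp with sum $s$ in front of it produces a schedule with sum $2s$ and defect $\eta+r^2$.*

*Proof:* Let $x$ be the point reached by the ramp and $x'$ the final point. Take $y,l,p$ from lemma 2, and $v,\Gamma$ as in (6). Put
$$\varepsilon=\psi(y)-l(y),\qquad\Lambda=\frac{l(x)-\psi(x')}s,\qquad E=\frac{\langle v-p,x-y\rangle+\varepsilon}s .$$
From (6) with $z=y$, and from $l(x')\le\psi(x')$, we get
$$\Gamma+|v|^2-2E\le2\Lambda\le2\langle p,v\rangle .$$
Hence
$$2\Lambda\ge2\Gamma-2E,\qquad |p|^2\ge\Gamma+|v-p|^2-2E.$$
Adding (7) and (5), we find for the whole run
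$$\begin{aligned}\frac2{s^2}\big(W-2s\psi(x')\big)&\ge2\Lambda+(1-r^2)|p|^2+\Gamma+\frac{8|x-y|^2}{s^2}+\frac{4\varepsilon}s\\&\ge(4-r^2)\Gamma+\Big[\tfrac12|v-p|^2+\frac{8|x-y|^2}{s^2}+\frac{4\varepsilon}s-4|E|\Big].\end{aligned}$$
The bracket is nonnegative, because $4ab\le\frac12a^2+8b^2$. Also $(4-r^2)\Gamma\ge4(1-\eta-r^2)G(x')^2$. q.e.d.

Start from the single step $r$ and apply lemma 3 exactly $\lambda-5$ times. The resulting schedule $\mathcal H_0$ has sum $1/32$ and fewer than $600\lambda^3$ steps. It has defect $8r$, since $2r+\lambda r^2\le8r$.

## 3. Long steps and rate of convergence

Let $\rho=1+\sqrt2$, so that $\rho=2+1/\rho$ and $\nu=\log_2\rho$. We now place one long step between two copies of a schedule. This is the pattern of the silver schedule of Altschuler and Parrilo [5]. For gradient descent, inequalities resembling (5), without a defect, are carried through such concatenations in [6] and [7].

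**Lemma 4:** *Let $\mathcal H$ have sum $s\ge1/32$ and defect $\eta$, where $8r\le\eta\le1/4$. Put $\gamma=(1-\eta)/\rho$. Then the schedule $(\mathcal H,\gamma s,\mathcal H)$ has defect $2\eta$, and its sum is at least $(1-\eta)\rho s$.*

*Proof:* The sum is $(2+\gamma)s=(\rho-\eta/\rho)s\ge(1-\eta)\rho s$.

Let the first copy end at $x$. Let the long step $h=\gamma s$ lead to $x^+=x-hg$, and let the second copy end at $x'=x^+-sv$. Write
$$m=\Psi(x,x^+),\qquad A=\frac{\psi(x)-m}h,\qquad B=2A-|g|^2,$$
$$G=G(x),\qquad\Gamma=(1-\eta)G(x')^2 .$$
The long step contributes $h\psi(x)-\frac12h^2B$ to $W$. By (2) with $z=x$ we have $|g|^2\le A\le B$.

— Since $r\le h$, the point $\xi=x-rg$ lies on $[x,x^+]$. Convexity, (A3) and (4) give
$$\psi(x)-rA\ge\Psi(x,\xi)\ge\psi(x)-rG|g|-r^2G^2-r^2|g|^2 .$$
Thus $2A\le(1+2r)(G^2+|g|^2)$. It follows that $B\le(1+2r)G^2+2rB$, and so

$$B\le(1+8r)G^2\le(1+\eta)G^2.\tag{13}$$

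— Put $\Lambda=(\psi(x)-\psi(x'))/s$. Apply (6) to the second copy with $z=x$, and apply (2) to the long step with $z=x'$:
$$\Lambda\ge\Gamma+\gamma\langle g,v\rangle,\qquad\Lambda\le\gamma A+\langle g,v\rangle .$$
Eliminating $\langle g,v\rangle$ gives $(1-\gamma)\Lambda\ge\Gamma-\gamma^2B$. With $\beta=(3+\gamma)/(1-\gamma)$, the whole run therefore satisfies
$$\begin{aligned}\frac2{s^2}\big(W-(2+\gamma)s\psi(x')\big)&\ge2(1+\gamma)\Lambda+(1-\eta)G^2-\gamma^2B+\Gamma\\&\ge\beta\Gamma+\big[(1-\eta)G^2-\beta\gamma^2B\big].\end{aligned}$$

As a function of $\gamma<1$, $\beta$ is convex and increasing. At $\gamma=1/\rho$ it has value $\rho^2$ and derivative $2\rho^2$. Hence
$$\rho^2\ge\beta\ge\rho^2-2\rho\eta\ge(1-\eta)\rho^2 .$$
In particular $\beta\gamma^2\le(1-\eta)^2$, so the bracket is nonnegative by (13). Finally
$$\beta\Gamma\ge(1-\eta)^2\rho^2G(x')^2\ge(1-2\eta)(2+\gamma)^2G(x')^2,$$
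which is the required estimate. q.e.d.

Lemmas 3 and 4 together yield the main result. The constant $L$ is arbitrary again.

**Theorem 1:** *There is an absolute constant $c_0$ with the following properties.*

*a) For every $N\ge2$ there is a schedule of $N$ steps, depending only on $N$, with this property. Whenever (A3) holds and $\hat x$ solves (Q), the iteration (1) satisfies*
$$\psi(x_N)-\hat\psi\le c_0\,L\,|x_0-\hat x|^2\Big(\frac{(\log N)^3}{N}\Big)^{\nu},\qquad\nu=\log_2(1+\sqrt2).$$

*b) For every $\kappa\ge2$ there is a schedule of at most $c_0\,\kappa^{1/\nu}(\log\kappa)^3$ steps, depending only on $\kappa$, with this property. Suppose that (A3) holds, that the solution set $\hat X$ of (Q) is nonempty, and that*
$$\psi(x)-\hat\psi\ge (L/\kappa)\operatorname{dist}(x,\hat X)^2\qquad\forall x\in D .$$
*Then each pass through the schedule at least halves $\psi-\hat\psi$. Here $1/\nu=0.786\ldots$*

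*Proof:* For $\lambda\ge24$, start from $\mathcal H_0$ and apply lemma 4 successively with $\eta=8r,16r,\dots,1/4$. These are $\lambda-4$ applications, and the values of $\eta$ add up to less than $1/2$. The final schedule has defect $1/2$. Its number of steps $N_\lambda$ and its sum $s$ satisfy
$$N_\lambda\le2^{\lambda-4}\cdot600\lambda^3\le38\lambda^32^\lambda,\qquad s\ge\rho^{\lambda-4}/64\ge\rho^\lambda/2200 .$$
Suppose it leads from $x$ to $x'$. Then (5), and (3) with $z=\hat x$, give

$$\psi(x')-\hat\psi\le1100\,L\,\rho^{-\lambda}|x-\hat x|^2.\tag{14}$$

a) A single step $h=1/2$ has $W\ge\frac12\psi(x_1)$ when $L=1$. So by (3) it satisfies
$$(\psi(x_1)-\hat\psi)/L+|x_1-\hat x|^2\le|x_0-\hat x|^2 .$$
If $c_0$ is large enough, such steps settle the finitely many $N<38\cdot24^3\cdot2^{24}$.

For the other $N$, take the largest $\lambda$ with $38\lambda^32^\lambda\le N$. Perform $N-N_\lambda$ steps $h=1/2$, which do not increase the distance to $\hat x$, and then the schedule above. By maximality of $\lambda$, the number $2^\lambda$ is at least an absolute constant times $N/(\log N)^3$. Since $\rho^\lambda=(2^\lambda)^\nu$, the claim follows from (14).

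b) Take the least $\lambda\ge24$ with $\rho^\lambda\ge2200\kappa$. In (14) let $\hat x$ be the solution nearest to $x$. q.e.d.

We return to (P). Let $D$ and $L$ be as in lemma 1, and start from $x_0=\pi(-c)$. Given $x_{k-1}\in S$, define

$$w_k=\arg\min_{\xi\in D}\Big\{j_{x_{k-1}}(\xi)+\frac L{2h_k}\Big|\xi-\frac{x_{k-1}}{|F(x_{k-1})|}\Big|^2\Big\},\qquad x_k=\pi(w_k).\tag{15}$$

As in [1], an iteration consists of one convex subproblem, built from the approximants at an admissible point, and one line search. Here the search runs along a ray from the Slater point, whereas in [1] it starts at the current iterate.

**Theorem 2:** *Assume (A1) and (A2), and use the schedule of theorem 1a). Then all iterates $x_k$ of (15) lie in $S$, and*
$$F(x_N)-\hat F\le4c_0\,\frac{MR_1^7}{\sigma R_0^4}\Big(\frac{(\log N)^3}{N}\Big)^{\nu}.$$

*Proof:* Put $w_0=-c$. Since $F(\pi(w))=-1/j(w)$ on $D$, we have $x_k/|F(x_k)|=w_k$. So the $w_k$ are the iterates (1) for the data of lemma 1. Now combine that lemma with theorem 1a). q.e.d.

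These bounds involve neither the dimension $n$ nor the size of $T$. The constant $c_0$ is very large, and no practical advantage is claimed for this particular schedule. The objective need not decrease at every step. Methods with momentum, which carry a second point along, attain $O(N^{-2})$ for smooth convex minimax problems [8, section 2.3]. The theorems above concern what is possible without it.

The exponents $\nu$ and $1/\nu$ were obtained for gradient descent in [5]. The closest results to ours are the extension by Bok and Altschuler to proximal gradient descent [9], and the extension by Wang, Ma, Yang and Zhou to the relaxed proximal point method [10]. Those results have no logarithmic factor. Their proofs use the cocoercivity of one fixed gradient or operator across different iterates, which (A3) does not provide. To my knowledge, no exponent larger than 1 was known for (1) under (A3), even for the maximum of two smooth convex functions.

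We prove no lower bound. Since (1) contains gradient descent, a larger exponent is possible here only if it is possible there, and [5] conjectures that it is not. Whether the logarithms can be removed is left open.

## References

[1] W. Oettli, The principle of feasible directions for nonlinear approximants and infinitely many constraints. *Symposia Mathematica* 19 (1976). (This is the source paper. The copy used lacks its title page, so the attribution is from memory.)

[2] O. Pironneau, E. Polak, Rate of convergence of a class of methods of feasible directions. *SIAM J. Numer. Anal.* 10 (1973), 161–174.

[3] J. Renegar, "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.* 26 (2016), 2649–2676.

[4] R. H. Nochetto, G. Savaré, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53 (2000), 525–589.

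[5] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging, I and II. arXiv:2309.07879 and arXiv:2309.16530.

[6] B. Grimmer, K. Shu, A. L. Wang, Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

[7] Z. Zhang, R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.

[8] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[9] J. Bok, J. M. Altschuler, Accelerating proximal gradient descent via silver stepsizes. *Conference on Learning Theory*, 2025.

[10] B. Wang, S. Ma, J. Yang, D. Zhou, Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890.
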